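\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Hp}{\mathbf H}
\newcommand{\cC}{\mathcal C}
\newcommand{\mc}{m_{\mathrm c}}
\newcommand{\Perc}{\operatorname{Per}_{\mathrm c}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Inside the Disc: A Short Proof that Planar Skorokhod
Embeddings of Least Perimeter Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar Skorokhod embedding of a law $\mu$ is a simply connected
domain that Brownian motion leaves at a point whose real part has law
$\mu$. Boudabra recently proved that if one embedding has finite
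conformal perimeter, then there is an embedding of least conformal
perimeter.

We give a shorter and more elementary proof. Integration along radii
turns the condition on the exit law into inequalities on circles
inside the unit disc, and these inequalities pass to locally uniform
limits. The theorems of Montel and Hurwitz then produce the minimizer.
No boundary values, coefficient estimates or theorems on Hardy spaces
are needed. The same argument shows that the least perimeter is a lower
semicontinuous function of $\mu$.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.}
Primary 49Q10, 60J65; Secondary 30C70.

\medskip
\noindent\textbf{Keywords.}
Planar Skorokhod embedding, conformal perimeter, normal families,
harmonic measure.

\section{Introduction and Problem Formulation}

Consider a standard planar Brownian motion $(Z_t)_{t\ge0}$ with
$Z_0=0$. To a simply connected domain $U\subsetneq\mathbb C$ containing
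the origin we attach
\[
\tau_U=\inf\{t\ge0:Z_t\notin U\},\qquad
\mu_U=\operatorname{Law}(\Re Z_{\tau_U}).
\]
In the planar Skorokhod embedding problem, a law $\mu$ is given and one
seeks $U$ with $\mu_U=\mu$. Gross \cite{Gross} posed the problem and
solved it for centered laws of finite variance. Boudabra and Markowsky
\cite{BM} weakened the moment assumption to any order $p>1$. Since
solutions are not unique, one may optimize over them. Gross's domain
has the least Skorokhod energy \cite{BBH} and, by results of Pruss and
Boudabra, the least area (see \cite[Section~1]{B}). Boudabra \cite{B}
showed that it can fail to have the least perimeter, so the existence
of a perimeter minimizer needs a separate argument. This is the main
existence theorem of that paper, \cite[Theorem~3.1]{B}, which we
reprove here.

In what follows, \textbf{$\mu$ is a probability measure on $\R$ other
than $\delta_0$}. This includes the centered, nondegenerate, boundedly
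supported laws considered in \cite{B}. Let $\cC(\mu)$ be the set of
domains $U$ as above with $\mu_U=\mu$. Let $f_U$ be the conformal map
of the unit disc $\D$ onto $U$ with $f_U(0)=0$ and $f_U'(0)>0$, and let
$\zeta$ be a uniform random point of the unit circle. The
\emph{conformal perimeter} is
\[
\Perc(U)=2\pi\|f_U'\|_{\Hp^1},\qquad\text{where}\qquad
\|h\|_{\Hp^1}=\sup_{0<r<1}\E|h(r\zeta)|\in[0,\infty].
\]
The question is whether
\[
\mc(\mu)=\inf_{U\in\cC(\mu)}\Perc(U)\qquad(\inf\varnothing=\infty)
\]
is attained when it is finite.

The difficulty is that Riemann maps naturally converge on compact
subsets of $\D$, whereas the condition $\mu_U=\mu$ concerns the
boundary. In \cite{B} the convergence is strengthened until it reaches
the boundary, by means of Taylor coefficients and the Hardy space
$\Hp^2$. We instead move the condition inside the disc, so that locally
uniform convergence suffices.

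Section~\ref{sec:tools} contains two elementary estimates, and
Section~\ref{sec:existence} derives the theorem from them without using
any result of \cite{B}. Sections~\ref{sec:examples}
and~\ref{sec:conclusion} give examples and questions.

\section{Conformal perimeter and the exit law}\label{sec:tools}

\subsection{Classical tools}

We use three textbook facts.
\begin{itemize}
\item \emph{Montel's theorem.} A uniformly bounded sequence of analytic
functions on $\D$ has a subsequence that converges locally uniformly,
together with its derivatives, to an analytic function.
\item \emph{Hurwitz's theorem.} A locally uniform limit of univalent
functions on $\D$ is univalent or constant.
\item \emph{L\'evy's conformal invariance} \cite[Theorem~7.20]{MP}, in
the following special case. If $g$ is univalent on a neighborhood of
$\overline\D$ and $g(0)=0$, then $Z_{\tau_{g(\D)}}$ has the law of
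$g(\zeta)$.
\end{itemize}
By a \emph{test function} we mean a bounded $1$-Lipschitz function
$\varphi:\R\to\R$. A probability measure on $\R$ is determined by its
integrals against test functions.

\subsection{Integration along circles and radii}

\begin{lemma}\label{lem}
Let $U\subsetneq\mathbb C$ be a simply connected domain containing $0$,
and suppose that $f=f_U$ satisfies $\|f'\|_{\Hp^1}\le C<\infty$. Then
$|f|\le\pi C$ on $\D$, and for every test function $\varphi$,
\begin{equation}\label{eq:key}
\Bigl|\E\varphi(\Re f(r\zeta))-\int\varphi\,d\mu_U\Bigr|\le C(1-r),
\qquad 0<r<1.
\end{equation}
\end{lemma}

\begin{proof}
The closed curve $\theta\mapsto f(re^{i\theta})$ has length at most
$2\pi C$, hence diameter at most $\pi C$. Since
$\E f(r\zeta)=f(0)=0$, for $|z|=r$ we get
$|f(z)|\le\E|f(z)-f(r\zeta)|\le\pi C$.

For $r<s<1$, integration along the radius through $\zeta$ gives
\begin{equation}\label{eq:radial}
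\bigl|\E\varphi(\Re f(r\zeta))-\E\varphi(\Re f(s\zeta))\bigr|
\le\int_r^s\E|f'(\rho\zeta)|\,d\rho\le C(1-r).
\end{equation}
By conformal invariance, $f(s\zeta)$ has the law of $Z_{\tau_s}$, where
$\tau_s$ is the exit time from $f(s\D)$. For $t<\tau_U$, the compact
set $Z([0,t])$ lies in some $f(s\D)$, so $\tau_s\uparrow\tau_U$ as
$s\uparrow1$. As $U$ is bounded, almost surely $\tau_U<\infty$ and
$Z_{\tau_s}\to Z_{\tau_U}$. Letting $s\uparrow1$ in \eqref{eq:radial}
yields \eqref{eq:key} by bounded convergence.
\end{proof}

\section{Existence of an embedding of least perimeter}
\label{sec:existence}

\subsection{Existence theorem}

\begin{theorem}[Boudabra's attainment theorem]\label{thm}
If some domain in $\cC(\mu)$ has finite conformal perimeter, then there
is $U_*\in\cC(\mu)$ with
\[
\Perc(U_*)=\mc(\mu)<\infty.
\]
Every such $U_*$ is bounded and has $f_{U_*}'\in\Hp^1$.
\end{theorem}

\begin{proof}
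\textit{Step 1. Passing to the limit on interior circles.}
Put $C=\mc(\mu)/2\pi<\infty$. Choose $U_j\in\cC(\mu)$, with maps
$f_j=f_{U_j}$, such that the numbers $C_j=\|f_j'\|_{\Hp^1}$ are finite
and tend to $C$. By Lemma~\ref{lem} and the definition of $C_j$, for
every $0<r<1$ and every test function $\varphi$,
\[
|f_j|\le\pi C_j,\qquad
\E|f_j'(r\zeta)|\le C_j,\qquad
\Bigl|\E\varphi(\Re f_j(r\zeta))-\int\varphi\,d\mu\Bigr|\le C_j(1-r).
\]
By Montel's theorem we may assume that $f_j\to f$ and $f_j'\to f'$
locally uniformly. Letting $j\to\infty$ with $r$ and $\varphi$ fixed
gives
\begin{equation}\label{eq:limit}
|f|\le\pi C,\qquad
\E|f'(r\zeta)|\le C,\qquad
\Bigl|\E\varphi(\Re f(r\zeta))-\int\varphi\,d\mu\Bigr|\le C(1-r).
\end{equation}

\noindent\textit{Step 2. The limit is an embedding of $\mu$.}
If $f$ were constant, it would equal $f(0)=0$, and letting $r\uparrow1$
in the last inequality would give $\mu=\delta_0$. So $f$ is univalent
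by Hurwitz's theorem, and $f'(0)=\lim f_j'(0)$ is nonzero, hence
positive. By the first two inequalities in \eqref{eq:limit}, the simply
connected domain $U_*=f(\D)$ is bounded and $\Perc(U_*)\le2\pi C$.
Combining the third with \eqref{eq:key} for $U_*$, we obtain
\[
\Bigl|\int\varphi\,d\mu_{U_*}-\int\varphi\,d\mu\Bigr|\le2C(1-r).
\]
Letting $r\uparrow1$ shows that $\mu_{U_*}=\mu$. Thus $U_*\in\cC(\mu)$
and $\Perc(U_*)=\mc(\mu)$.

Finally, any minimizer has finite conformal perimeter. Its map
therefore has derivative in $\Hp^1$ by definition, and is bounded by
Lemma~\ref{lem}.
\end{proof}

\noindent\textbf{Comment 1. Comparison with the original proof.}
The minimizing sequence, the use of Hurwitz's theorem and the
semicontinuity of the perimeter are as in \cite{B}. Lemma~\ref{lem},
with Montel's theorem, replaces the rest of that argument, namely:
\begin{itemize}
\item the coefficient bounds and the proof of strong convergence in
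$\Hp^2$;
\item the existence of radial limits, their convergence in $L^2$, and
their identification with the exit law;
\item the computation with Parseval's identity and the variance of
$\mu$, which excludes a constant limit;
\item the theorem that a function with derivative in $\Hp^1$ extends
continuously to $\overline\D$ (see \cite[Chapter~3]{Duren}).
\end{itemize}
In the proof above, $\|\cdot\|_{\Hp^1}$ enters only through its
definition, and the maps $f_j$ and $f$ are never evaluated on the unit
circle.

\medskip
\noindent\textbf{Comment 2. Origin of the ingredients.}
Comparing a function with its dilates by radial integration, as in
\eqref{eq:radial}, is a classical device from the Hardy--Littlewood
theory of mean Lipschitz classes; see \cite[Chapter~5]{Duren} and
\cite{GSS}. Binder, Rojas and Yampolsky \cite[Theorem~2.3]{BRY} proved
that Carath\'eodory convergence of simply connected domains implies
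weak convergence of harmonic measures, with no assumption on
perimeters. Their theorem would also give $\mu_{U_*}=\mu$, and Step~2
follows their pattern of comparing both measures with an interior
approximation through Lipschitz test functions. To control the error,
they use kernel convergence, a hitting estimate for uniformly perfect
sets and the strong Markov property. Under a perimeter bound, the
single line \eqref{eq:radial} does this work.

\subsection{Varying the law}

The proof also applies when the law changes along the sequence.

\begin{corollary}\label{cor}
Let $\mu_j\to\mu$ weakly, all these laws being different from
$\delta_0$. Then
\begin{equation}\label{eq:lsc}
\mc(\mu)\le\liminf_{j\to\infty}\mc(\mu_j).
\end{equation}
Suppose further that $\mc(\mu_j)\to\mc(\mu)<\infty$, that $U_j$ is a
minimizer for $\mu_j$, and that $\mu$ has a unique minimizer $U_*$.
Then $f_{U_j}\to f_{U_*}$ locally uniformly.
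\end{corollary}

\begin{proof}
Let $V_j\in\cC(\mu_j)$ satisfy $\Perc(V_j)\to2\pi C<\infty$. Since
$\int\varphi\,d\mu_j\to\int\varphi\,d\mu$, Step~1 again gives a
subsequential limit $f$ of the maps $f_{V_j}$ satisfying
\eqref{eq:limit}. By Step~2, $f=f_V$ for some $V\in\cC(\mu)$ with
$\Perc(V)\le2\pi C$.

If the lower limit in \eqref{eq:lsc} is finite, apply this to
minimizers along a subsequence realizing it; otherwise \eqref{eq:lsc}
is trivial. For the second assertion, apply it to an arbitrary
subsequence of $(U_j)$. The resulting $V$ is a minimizer for $\mu$, so
$V=U_*$. Hence every subsequence of $(f_{U_j})$ has a further
subsequence converging to $f_{U_*}$, and the whole sequence converges.
\end{proof}

\section{Illustrations}\label{sec:examples}

\subsection{The order of the radial estimate}

For $U=\D$ we have $f_U(z)=z$, we may take $C=1$, and $\mu_U$ is the
arcsine law on $(-1,1)$. With $\varphi(x)=\min(|x|,1)$, the left side
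of \eqref{eq:key} equals
\[
(1-r)\,\E|\Re\zeta|=\frac2\pi(1-r).
\]
The order $1-r$ in Lemma~\ref{lem} is therefore best possible.

\subsection{The least perimeter is not continuous in the law}

The disc shows that the arcsine law has $\mc\le2\pi$. This law is a
weak limit of symmetric, nondegenerate, finitely supported laws. These
are singular, so they have $\mc=\infty$ by \cite[Theorem~3.10]{B}.
Thus \eqref{eq:lsc} can be strict.

\section{Concluding remarks and open problems}\label{sec:conclusion}

A bound on the perimeter is used twice. Along circles it bounds the
maps, which gives compactness. Along radii it ties the exit law to the
interior of the disc, which keeps the limit admissible.

\paragraph{Stability.}
Corollary~\ref{cor} answers part of the stability questions in
\cite[Section~7]{B}: convergence to a unique minimizer follows from
convergence of the optimal values, and one of the two inequalities
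between these values always holds. It remains to find useful conditions
under which $\limsup_j\mc(\mu_j)\le\mc(\mu)$.

\paragraph{Shape of minimizers.}
Like the original argument, ours does not identify the minimizer. It
leaves open the questions of \cite{B} on uniqueness, on whether
minimizers are Jordan domains, and on whether Gross's domain has finite
perimeter whenever $\mc(\mu)<\infty$.

\end{document}
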